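\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,proof,url}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bel}{\textsc{Beluga}}
\newcommand{\seq}{\Longrightarrow}
\newcommand{\uni}{\xRightarrow{u}}
\newcommand{\uniR}{\xRightarrow{R}}
\newcommand{\uniL}{\xRightarrow{L}}
\newcommand{\foc}{\rightrightarrows}
\newcommand{\cbox}[1]{\lceil #1\rceil}
\newcommand{\msub}[1]{\llbracket #1\rrbracket}
\newcommand{\wk}{\mathsf{wk}}
\newcommand{\id}{\mathsf{id}}

\title{A Short Proof of Soundness and Completeness\\ for Focusing in Beluga}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the focusing calculus of Schwartzentruber and
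Pientka is sound and complete with respect to their cut-free sequent calculus
for the core of \bel, that is, contextual LF and a first-order computation
logic without recursion. Signature constants count as assumptions in both
calculi, and LF terms are identified up to $\eta$. We call a hypothesis
\emph{usable} if every proof focused on it yields a uniform proof. Left rules
turn usable hypotheses into usable hypotheses, so completeness follows, at each
of the two levels, from one induction on types and one on sequent derivations.
The argument uses neither cut nor invertibility in the sequent calculus, does
not permute rules inside derivations, and preserves LF proof terms.
\end{abstract}

\section{Introduction}

A user who hands a goal to a proof search tactic relies on two guarantees: the
search accepts only valid proofs, and its strategy excludes no provable goal.
For tactics based on uniform proofs \cite{uniform} and focusing
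\cite{andreoli}, these are the soundness and completeness of a focusing
calculus. Soundness is routine. Completeness takes work, since a sequent
derivation may interleave the decomposition of many assumptions and a focused
derivation may not.

Schwartzentruber and Pientka \cite{sp} designed a focusing calculus for the
core of the proof assistant \bel\ and showed it sound and complete. Their logic
has two levels, contextual LF and a computation logic, joined by a box
modality. The completeness proof, outlined in \cite{sp} and given in
\cite{thesis}, is a six-part mutual induction. It draws on postponement lemmas,
a computation-level variant of the reflect rule, and reductions of the initial
rules to their atomic instances. Many of its cases split further according to
which assumptions are boxed.

In this paper we prove the same two theorems with a different induction
hypothesis. A left rule adds an assumption that is absent from the focused
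sequent we want to prove. The usual remedy is to build a focused derivation
with that assumption and then rewrite it to remove the assumption. We never add
the assumption. We only record that it is \emph{usable}: a proof focused on it,
in any larger context, gives a uniform proof. If $A\to B$ is usable and $A$ is
provable, then a single application of ${\to}L$ shows that $B$ is usable. This
observation, and its analogue for quantifiers, does the work of the
postponement lemmas.

Section~\ref{sec:logic} recalls the calculi and states the theorems. It also
fixes the points that \cite{sp} leaves implicit. In particular, both calculi
may use signature constants as assumptions, and LF terms are taken up to
$\eta$. Section~\ref{sec:proofs} contains the proofs, which assume only the
standard typing and substitution properties of contextual LF.
Section~\ref{sec:related} discusses the earlier ideas on which they build.

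\section{The core logic of \bel}
\label{sec:logic}

We first recall the syntax and the sequent calculi of \cite{sp}, and then the
focusing calculi.

\subsection{Theoretical foundation}

\subsubsection{Grammar}

The lower level is LF \cite{lf} with contextual variables \cite{cmtt,popl08}.
The upper level is a first-order logic over its objects.
\[
\begin{array}{lrcl}
\text{LF types} & A,B &::=& P \mid A\to B \mid \Pi\hat x{:}A.\,B
  \qquad (P,Q \text{ atomic})\\
\text{Neutral terms} & R &::=& x \mid \mathbf{c} \mid R\,M \mid u[\sigma]\\
\text{Normal terms} & M,N &::=& R \mid \lambda x.\,M\\
\text{Substitutions} & \sigma,\rho &::=& \cdot \mid \wk_\psi \mid \sigma,M\\
\text{LF contexts} & \Psi,\Phi &::=& \cdot \mid \psi \mid \Psi,x{:}A
  \mid \Psi,\hat x{:}A\\
\text{Meta-types} & U &::=& (\Phi\vdash Q) \mid G
  \qquad (G \text{ a context schema})\\
\text{Meta-terms} & C &::=& (\hat\Phi\vdash R) \mid \Psi\\
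\text{Meta-contexts} & \Delta &::=& \cdot \mid \Delta,X{:}U\\
\text{Box types} & \beta &::=& \cbox{\Psi\vdash P}\\
\text{Computation types} & \tau &::=& \beta \mid \tau_1\to\tau_2
  \mid \Pi^\Box X{:}U.\,\tau\\
\text{Computation contexts} & \Gamma &::=& \cdot \mid \Gamma,\tau
\end{array}
\]
Here $X$ is a meta-variable $u$ or a context variable $\psi$, and $A\to B$ is
the non-dependent function type. A declaration $x{:}A$ is an
\emph{assumption}. A declaration $\hat x{:}A$ is a \emph{parameter}, which may
occur in terms but is not available to proof search. All contexts and types are
well formed over a fixed signature $\Sigma$, and contexts are taken up to
reorderings that respect dependencies. Computation-level proof terms occur
neither in types nor in the theorems, so we omit them, together with the names
of the assumptions in $\Gamma$.

We write $\Delta;\Psi\vdash M\Leftarrow A$ and $\Delta\Vdash C\Leftarrow U$ for
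the typing judgments. We use the following standard facts
\cite{cmtt,popl08} without further comment.
\begin{itemize}
\item Typing obeys the usual rules for variables, constants, abstraction,
application and $u[\sigma]$. It is preserved by weakening and by well-typed
substitution for LF variables and contextual variables.
\item Substitutions compose. For example, $[\rho][\sigma]B=[[\rho]\sigma]B$ and
$[\rho][M/x]B=[[\rho]M/x][\rho]B$.
\item The identity substitution $\id_\Phi$ is well typed and acts trivially. A
variable $X{:}U$ is itself a meta-term of type $U$, where $u$ is read as
$(\hat\Phi\vdash u[\id_\Phi])$, and $\msub{X/X}\tau=\tau$.
\end{itemize}

\subsubsection{Sequent calculi}

Figures~\ref{fig:lfseq} and~\ref{fig:cseq} give the sequent calculi. Variables
introduced in a premise are fresh for the conclusion. No LF rule changes
$\Delta$, so we often leave it out of LF sequents. We write $h{:}A\in\Sigma,\Psi$
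when $h$ is a constant of $\Sigma$ or an assumption of $\Psi$, of type $A$.

\begin{figure}[tp]
\small
\begin{gather*}
\infer[\text{init}]{\Psi\seq h:A}{h{:}A\in\Sigma,\Psi}
\qquad
\infer[{\to}R]{\Psi\seq\lambda x.M:A\to B}{\Psi,x{:}A\seq M:B}
\qquad
\infer[\Pi R]{\Psi\seq\lambda x.M:\Pi\hat x{:}A.B}{\Psi,\hat x{:}A\seq M:B}
\\[.6em]
\infer[{\to}L]{\Psi\seq[h\,M/z]N:A'}
 {h{:}A\to B\in\Sigma,\Psi & \Psi\seq M:A & \Psi,z{:}B\seq N:A'}
\\[.6em]
\infer[\Pi L]{\Psi\seq[h\,M/z]N:A'}
 {h{:}\Pi\hat x{:}A.B\in\Sigma,\Psi & \Psi\vdash M\Leftarrow A
  & \Psi,z{:}[M/\hat x]B\seq N:A'}
\\[.6em]
\infer[\text{reflect}]{\Psi\seq[u[\sigma]/z]N:A'}
 {u{:}(\Phi\vdash Q)\in\Delta & \Psi\seq\sigma:\Phi
  & \Psi,z{:}[\sigma]Q\seq N:A'}
\\[.6em]
\infer[\text{sub}_{\text{empty}}]{\Psi\seq\cdot:\cdot}{}
\qquad
\infer[\text{sub}_{\wk}]{\psi,\Psi\seq\wk_\psi:\psi}{}
\\[.6em]
\infer[\text{sub}_p]{\Psi\seq(\sigma,N):(\Phi,x{:}B)}
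 {\Psi\seq\sigma:\Phi & \Psi\seq N:[\sigma]B}
\qquad
\infer[\text{sub}_u]{\Psi\seq(\sigma,M):(\Phi,\hat x{:}B)}
 {\Psi\seq\sigma:\Phi & \Psi\vdash M\Leftarrow[\sigma]B}
\end{gather*}
\caption{LF sequent rules, over a fixed $\Delta$.}
\label{fig:lfseq}
\end{figure}

\begin{figure}[tp]
\small
\begin{gather*}
\infer[\text{init}]{\Delta;\Gamma\seq\tau}{\tau\in\Gamma}
\qquad
\infer[{\to}R]{\Delta;\Gamma\seq\tau_1\to\tau_2}{\Delta;\Gamma,\tau_1\seq\tau_2}
\qquad
\infer[\Pi^\Box R]{\Delta;\Gamma\seq\Pi^\Box X{:}U.\tau}
 {\Delta,X{:}U;\Gamma\seq\tau}
\\[.6em]
\infer[{\to}L]{\Delta;\Gamma\seq\tau}
 {\tau_1\to\tau_2\in\Gamma & \Delta;\Gamma\seq\tau_1
  & \Delta;\Gamma,\tau_2\seq\tau}
\\[.6em]
\infer[\Pi^\Box L]{\Delta;\Gamma\seq\tau}
 {\Pi^\Box X{:}U.\tau'\in\Gamma & \Delta\Vdash C\Leftarrow U
  & \Delta;\Gamma,\msub{C/X}\tau'\seq\tau}
\\[.6em]
\infer[\Box R]{\Delta;\Gamma\seq\cbox{\Psi\vdash P}}{\Delta;\Psi\seq R:P}
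\qquad
\infer[\Box L]{\Delta;\Gamma\seq\tau}
 {\cbox{\Phi\vdash Q}\in\Gamma & \Delta,u{:}(\Phi\vdash Q);\Gamma\seq\tau}
\end{gather*}
\caption{Computation-level sequent rules.}
\label{fig:cseq}
\end{figure}

\subsection{Focused proof system}

The focusing calculi appear in Figures~\ref{fig:lffoc} and~\ref{fig:cfoc}. We
make three points of \cite{sp} explicit.

\begin{enumerate}[1.]
\item \emph{The signature.} In \cite{sp} the signature is implicitly available
to every sequent, but the only printed rule that mentions it is an initial rule
of the sequent calculus. The two calculi must treat constants alike, since
otherwise a constant $\mathbf c:P$ would prove $P$ in just one of them. We let
constants serve as assumptions in both. The proofs also work if they serve as
assumptions in neither.

\item \emph{LF proof terms.} The rule $\text{sub}_p$ refers to the term of a
uniform proof, so we display these terms. A focused proof produces a
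\emph{spine} $S$, that is, a list of arguments \cite{spine}, and $R\,S$ denotes
iterated application. We identify terms up to $\eta$. This is needed for
Theorem~\ref{thm:complete}b), because a uniform proof of an assumption $f$ of
function type has the term $\lambda x.\,f\,x$. An omitted proof term is
existentially quantified. Each rule of Figure~\ref{fig:lffoc} is an LF typing
rule in spine form, so uniform proofs produce well-typed terms and
substitutions.

\item \emph{Focus on a meta-variable.} The judgment $\Delta>X{:}U;\Psi\foc P$
occurs in the theorems of \cite{sp} but not in its figures. We let it stand for
the remaining premises of $\text{transition}^\Delta$: that $U=(\Phi\vdash Q)$,
and that $\Delta;\Psi\uni\sigma:\Phi$ and $[\sigma]Q=P$ for some $\sigma$.
\end{enumerate}

\begin{figure}[tp]
\small
\centering
The rules ${\to}R$, $\Pi R$ and the four sub rules of Figure~\ref{fig:lfseq},
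with $\uni$ in place of $\seq$, and:
\begin{gather*}
\infer[\text{transition}^\Delta]{\Psi\uni u[\sigma]:P}
 {u{:}(\Phi\vdash Q)\in\Delta & \Psi\uni\sigma:\Phi & [\sigma]Q=P}
\\[.6em]
\infer[\text{transition}^\Psi]{\Psi\uni h\,S:P}
 {h{:}A\in\Sigma,\Psi & \Psi>A\foc S:P}
\qquad
\infer[\text{init}]{\Psi>P\foc\mathsf{nil}:P}{}
\\[.6em]
\infer[{\to}L]{\Psi>A\to B\foc(M;S):P}{\Psi\uni M:A & \Psi>B\foc S:P}
\qquad
\infer[\Pi L]{\Psi>\Pi\hat x{:}A.B\foc(M;S):P}
 {\Psi\vdash M\Leftarrow A & \Psi>[M/\hat x]B\foc S:P}
\end{gather*}
\caption{LF focusing rules, over a fixed $\Delta$.}
\label{fig:lffoc}
\end{figure}

\begin{figure}[tp]
\small
\begin{gather*}
\infer[{\to}R]{\Delta;\Gamma\uniR\tau_1\to\tau_2}
 {\Delta;\Gamma,\tau_1\uniR\tau_2}
\qquad
\infer[\Pi^\Box R]{\Delta;\Gamma\uniR\Pi^\Box X{:}U.\tau}
 {\Delta,X{:}U;\Gamma\uniR\tau}
\qquad
\infer[\text{left to right}]{\Delta;\Gamma\uniR\beta}
 {\Delta;\cdot\gg\Gamma\uniL\beta}
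\\[.6em]
\infer[\Box L]{\Delta;\Gamma\gg\Gamma',\cbox{\Phi\vdash Q}\uniL\beta}
 {\Delta,u{:}(\Phi\vdash Q);\Gamma\gg\Gamma'\uniL\beta}
\qquad
\infer[\text{shift}]{\Delta;\Gamma\gg\Gamma',\tau\uniL\beta}
 {\tau\text{ is not a box} & \Delta;\Gamma,\tau\gg\Gamma'\uniL\beta}
\\[.6em]
\infer[\text{level}]{\Delta;\Gamma\gg\cdot\uniL\cbox{\Psi\vdash P}}
 {\Delta;\Psi\uni P}
\qquad
\infer[\text{focus to uniform}]{\Delta;\Gamma\gg\cdot\uniL\beta}
 {\tau\in\Gamma & \Delta;\Gamma>\tau\Rightarrow\beta}
\\[.6em]
\infer[{\to}L]{\Delta;\Gamma>\tau_1\to\tau_2\Rightarrow\beta}
 {\Delta;\Gamma\uniR\tau_1 & \Delta;\Gamma>\tau_2\Rightarrow\beta}
\qquad
\infer[\Pi^\Box L]{\Delta;\Gamma>\Pi^\Box X{:}U.\tau\Rightarrow\beta}
 {\Delta\Vdash C\Leftarrow U & \Delta;\Gamma>\msub{C/X}\tau\Rightarrow\beta}
\\[.6em]
\infer[\text{blur}]{\Delta;\Gamma>\beta'\Rightarrow\beta}
 {\Delta;\cdot\gg\Gamma,\beta'\uniL\beta}
\end{gather*}
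\caption{Computation-level focusing rules.}
\label{fig:cfoc}
\end{figure}

Given $\Delta$ and $\Gamma$, let $\Gamma^-$ consist of the non-box types in
$\Gamma$. Let $\Delta^+$ extend $\Delta$ by a fresh $u{:}(\Phi\vdash Q)$ for each
$\cbox{\Phi\vdash Q}$ in $\Gamma$. The following are Theorems~1 and~2 of
\cite{sp}, with LF proof terms shown.

\begin{theorem}[Soundness]\label{thm:sound}\leavevmode
\begin{enumerate}[a)]
\item If $\Delta;\Psi\uni M:A$ then $\Delta;\Psi\seq M:A$.
\item If $\Delta;\Psi\uni\sigma:\Phi$ then $\Delta;\Psi\seq\sigma:\Phi$.
\item If $\Delta;\Psi>A\foc S:P$ then $\Delta;\Psi,x{:}A\seq x\,S:P$.
\item If $\Delta>X{:}U;\Psi\foc P$ then $\Delta,X{:}U;\Psi\seq P$.
\item If $\Delta;\Gamma\uniR\tau$ then $\Delta;\Gamma\seq\tau$.
\item If $\Delta;\Gamma\gg\Gamma'\uniL\beta$ then
 $\Delta;\Gamma,\Gamma'\seq\beta$.
\item If $\Delta;\Gamma>\tau\Rightarrow\beta$ then
 $\Delta;\Gamma,\tau\seq\beta$.
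\end{enumerate}
\end{theorem}

\begin{theorem}[Completeness]\label{thm:complete}\leavevmode
\begin{enumerate}[a)]
\item If $\Delta;\Psi\seq M:A$ then $\Delta;\Psi\uni M:A$.
\item If $\Delta;\Psi\seq\sigma:\Phi$ then $\Delta;\Psi\uni\sigma:\Phi$.
\item If $\Delta;\Psi\seq P$ then $\Delta;\Psi>A\foc P$ for some
 $h{:}A\in\Sigma,\Psi$, or $\Delta>X{:}U;\Psi\foc P$ for some $X{:}U\in\Delta$.
\item If $\Delta;\Gamma\seq\tau$ then $\Delta^+;\Gamma^-\uniR\tau$.
\item If $\Delta;\Gamma\seq\beta$ then $\Delta^+;\Gamma^-\gg\cdot\uniL\beta$.
\item If $\Delta;\Gamma\seq\cbox{\Psi\vdash P}$ then $\Delta^+;\Psi\uni P$, or
 $\Delta^+;\Gamma^->\tau\Rightarrow\cbox{\Psi\vdash P}$ for some
 $\tau\in\Gamma^-$.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

We begin with the structural rules and soundness. We then prove completeness
for LF, and use it to prove completeness for the computation logic.

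\subsection{Soundness}

\begin{lemma}[Weakening and contraction]\label{lem:struct}\leavevmode
\begin{enumerate}[a)]
\item Derivability is preserved by adding declarations to $\Delta$, to the
context $\Psi$ of an LF sequent, or to $\Gamma$. For the focusing calculus we
add only non-box types to $\Gamma$.
\item In all four calculi, a meta-variable may be replaced by an earlier one of
the same type and its declaration deleted. In the sequent calculi, an
assumption $x{:}A$ may likewise be replaced by a constant or an earlier
assumption of type $A$, and a duplicate may be deleted from $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Make the same change throughout the derivation. Membership conditions, typing
premises and equations between types are preserved, so each rule instance
remains one. A non-box type added to $\Gamma$ requires one more shift in each
left phase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
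We prove all parts by simultaneous induction on the focused derivation. In c)
we take $x$ to be fresh; if it is already declared, we contract afterwards.

The right rules and the sub rules are common to both systems. The focused init
rule becomes init, and level becomes $\Box R$. For shift, blur and left to
right, the induction hypothesis is already the desired sequent. For
$\text{transition}^\Psi$ and focus to uniform, we contract the extra assumption
in the induction hypothesis with the one that was selected.

For $\text{transition}^\Delta$, and for d), the induction hypothesis gives
$\Psi\seq\sigma:\Phi$. In d) we weaken by $X{:}U$ if it is not yet declared. We
then apply reflect with second sequent premise $\Psi,z{:}P\seq z:P$.

For ${\to}L$ and $\Pi L$ in LF, and for ${\to}L$, $\Pi^\Box L$ and $\Box L$ at
the computation level, we weaken the translated premises by the principal
formula and apply the sequent rule of the same name. In the two LF cases this
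gives the term $[x\,M/z](z\,S)=x\,(M;S)$, as required.
\end{proof}

\subsection{Completeness for contextual LF}

Fix $\Delta$. We write $\Psi'\supseteq\Psi$ when $\Psi'$ extends $\Psi$ by
further declarations.

\begin{definition}
Let $R$ be a neutral term of type $A$ in $\Psi$. We say that $R:A$ is
\emph{usable} in $\Psi$ if, for all $\Psi'\supseteq\Psi$ and all $S$ and $P$,
\[
\Psi'>A\foc S:P \quad\text{implies}\quad \Psi'\uni R\,S:P .
\]
\end{definition}

By definition, a term that is usable in $\Psi$ is usable in every extension of
$\Psi$.

\begin{lemma}[Usable terms]\label{lem:lfuse}
The following hold in any context $\Psi$.
\begin{enumerate}[a)]
\item Every $h{:}A\in\Sigma,\Psi$ is usable.
\item If $R:A\to B$ is usable and $\Psi\uni M:A$, then $R\,M:B$ is usable. If
$R:\Pi\hat x{:}A.B$ is usable and $\Psi\vdash M\Leftarrow A$, then
$R\,M:[M/\hat x]B$ is usable.
\item If $\Psi\uni R:P$ then $R:P$ is usable.
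\item If $R:A$ is usable then $\Psi\uni R:A$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) This is the rule $\text{transition}^\Psi$.

b) Let $\Psi'\supseteq\Psi$ and $\Psi'>B\foc S:P$. Weakening the proof of $A$
and applying ${\to}L$ gives $\Psi'>A\to B\foc(M;S):P$. Since $R$ is usable,
$\Psi'\uni R\,M\,S:P$. The second claim follows in the same way from $\Pi L$.

c) With $P$ in focus only init applies, so the spine is empty and the goal is
$P$. Weakening gives the claim.

d) We use induction on $A$. If $A=P$, apply usability to init. If
$A=A_1\to A_2$, work in $\Psi,x{:}A_1$. By a) and the induction hypothesis,
$x:A_1$ has a uniform proof. By b), $R\,x:A_2$ is usable, so by the induction
hypothesis it too has a uniform proof. Then ${\to}R$ gives
$\Psi\uni\lambda x.\,R\,x:A$, and $\lambda x.\,R\,x=R$. If
$A=\Pi\hat x{:}A_1.A_2$, then $R\,\hat x:A_2$ is usable in $\Psi,\hat x{:}A_1$
by b), and we conclude by the induction hypothesis and $\Pi R$.
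\end{proof}

A variable $z$ introduced by a left rule may occur in a later instance of
$\Pi L$, and hence in types. We therefore carry a substitution that records
which term each such variable stands for. Call a well-typed substitution $\rho$
from $\Psi$ to $\Psi'$ \emph{usable} if
\begin{itemize}
\item it fixes the parameters of $\Psi$ and its context variable, if any, and
\item $[\rho]x:[\rho]A$ is usable in $\Psi'$ for every assumption $x{:}A$ of
$\Psi$.
\end{itemize}
Such a $\rho$ replaces variables by neutral terms, so it does not affect the
distinction between $\to$ and $\Pi$. By Lemma~\ref{lem:lfuse}a),
$[\rho]h:[\rho]A$ is usable for constants as well, and hence for all
$h{:}A\in\Sigma,\Psi$.

\begin{lemma}[Focalization in LF]\label{lem:lfmain}
Let $\rho$ be a usable substitution from $\Psi$ to $\Psi'$. If $\Psi\seq M:A$
then $\Psi'\uni[\rho]M:[\rho]A$. If $\Psi\seq\sigma:\Phi$ then
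$\Psi'\uni[\rho]\sigma:\Phi$.
\end{lemma}

\begin{proof}
We use induction on the derivation, for all $\Psi'$ and $\rho$ at once.

\emph{init.} The term $[\rho]h:[\rho]A$ is usable, so
Lemma~\ref{lem:lfuse}d) applies.

\emph{${\to}R$ and $\Pi R$.} Extend $\Psi'$ by the bound variable, with $\rho$
applied to its type, and let $\rho$ fix that variable. The extended
substitution is usable by Lemma~\ref{lem:lfuse}a). Apply the induction
hypothesis and the same right rule.

\emph{${\to}L$, $\Pi L$ and reflect.} Each of these rules has a last premise
$\Psi,z{:}B'\seq N:A'$ and a conclusion $\Psi\seq[R/z]N:A'$, where $R$ is
$h\,M$ or $u[\sigma]$. We claim that $[\rho]R:[\rho]B'$ is usable in $\Psi'$.
\begin{itemize}
\item For ${\to}L$, the induction hypothesis gives $\Psi'\uni[\rho]M:[\rho]A$,
and Lemma~\ref{lem:lfuse}b) applies.
\item For $\Pi L$, substitution gives $\Psi'\vdash[\rho]M\Leftarrow[\rho]A$,
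and Lemma~\ref{lem:lfuse}b) applies.
\item For reflect, the induction hypothesis gives $\Psi'\uni[\rho]\sigma:\Phi$.
Then $\text{transition}^\Delta$ gives
$\Psi'\uni u[[\rho]\sigma]:[\rho][\sigma]Q$, and Lemma~\ref{lem:lfuse}c)
applies.
\end{itemize}
Thus $\rho'=(\rho,[\rho]R)$ is a usable substitution from $\Psi,z{:}B'$ to the
\emph{same} context $\Psi'$. The induction hypothesis for the last premise
gives $\Psi'\uni[\rho']N:[\rho']A'$. This is the desired sequent, because
$[\rho']N=[\rho][R/z]N$ and $z$ does not occur in $A'$.

\emph{The sub rules.} Apply the induction hypothesis to each sequent premise
and $\rho$ to each typing premise, and then use the same rule. Here we use
$[\rho][\sigma]B=[[\rho]\sigma]B$ and $[\rho]\wk_\psi=\wk_\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}a)--c)]
The substitution $\id_\Psi$ is usable by Lemma~\ref{lem:lfuse}a), so
Lemma~\ref{lem:lfmain} gives a) and b). A uniform proof of an atom ends in one
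of the two transition rules, which gives c).
\end{proof}

\subsection{Completeness for the computation logic}

We repeat the argument without proof terms. A \emph{world} $w$ is a pair
$\Delta;\Gamma$ in which $\Gamma$ contains no box type. We write $w'\supseteq w$
when the world $w'$ extends $w$ componentwise, and $w,X{:}U$ for the extension
of the meta-context by $X{:}U$. To add an assumption to a world, we set
\[
(\Delta;\Gamma)+\tau=
\begin{cases}
\Delta,u{:}(\Phi\vdash Q);\,\Gamma & \text{if }\tau=\cbox{\Phi\vdash Q},
 \text{ with $u$ fresh},\\
\Delta;\,\Gamma,\tau & \text{otherwise.}
\end{cases}
\]
Thus $\Delta^+;\Gamma^-$ is obtained from $\Delta;\cdot$ by adding the types of
$\Gamma$ one at a time.

\begin{lemma}[Phases]\label{lem:phase}
For every world $w$:
\begin{enumerate}[a)]
\item $w\uniR\beta$ iff $w\gg\cdot\uniL\beta$.
\item $w>\beta'\Rightarrow\beta$ iff $w+\beta'\uniR\beta$.
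\item $w\uniR\tau_1\to\tau_2$ iff $w+\tau_1\uniR\tau_2$, and
$w\uniR\Pi^\Box X{:}U.\tau$ iff $w,X{:}U\uniR\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Read upwards from any of these sequents, the rules are forced until we reach a
sequent $w'\gg\cdot\uniL\beta''$. The right rules move the hypotheses of the
goal into the contexts. Then left to right, or blur, starts a left phase, which
unboxes each box and shifts everything else. The two sides of each equivalence
reach the same sequent, up to the order of declarations.
\end{proof}

\begin{definition}
A type $\tau$ that is well formed in a world $w$ is \emph{usable} at $w$ if,
for all $w'\supseteq w$ and all $\beta$,
\[
w'>\tau\Rightarrow\beta \quad\text{implies}\quad w'\uniR\beta .
\]
\end{definition}

Again, usability persists in extensions by definition.

\begin{lemma}[Usable types]\label{lem:cuse}
Let $w$ be a world with meta-context $\Delta$.
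\begin{enumerate}[a)]
\item The type $\tau$ is usable at $w+\tau$.
\item If $\tau_1\to\tau_2$ is usable at $w$ and $w\uniR\tau_1$, then $\tau_2$
is usable at $w$. If $\Pi^\Box X{:}U.\tau$ is usable at $w$ and
$\Delta\Vdash C\Leftarrow U$, then $\msub{C/X}\tau$ is usable at $w$.
\item If $\beta'$ is usable at $w$, the type $\tau$ is well formed in $w$, and
$w+\beta'\uniR\tau$, then $w\uniR\tau$.
\item If $\tau$ is usable at $w$ then $w\uniR\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $w'\supseteq w+\tau$ and $w'>\tau\Rightarrow\beta$. If $\tau$ is not a
box, it is an assumption of $w'$, and we use focus to uniform and
Lemma~\ref{lem:phase}a). If $\tau$ is a box, Lemma~\ref{lem:phase}b) gives
$w'+\tau\uniR\beta$. The new meta-variable does not occur in $\beta$, and $w'$
already declares one of the same type. Contraction gives $w'\uniR\beta$.

b) Let $w'\supseteq w$ and $w'>\tau_2\Rightarrow\beta$. Weakening and ${\to}L$
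give $w'>\tau_1\to\tau_2\Rightarrow\beta$, and hence $w'\uniR\beta$. The second
claim follows in the same way from $\Pi^\Box L$.

c) Let $\beta$ be the box at the end of $\tau$, and let $w'\supseteq w$ be
obtained by adding the hypotheses and quantified variables of $\tau$ to $w$. By
Lemma~\ref{lem:phase}c), we are given $w'+\beta'\uniR\beta$ and must show
$w'\uniR\beta$. Lemma~\ref{lem:phase}b) turns the former into
$w'>\beta'\Rightarrow\beta$, and usability of $\beta'$ gives the latter.

d) We use induction on $\tau$. If $\tau=\tau_1\to\tau_2$, then $\tau_1$ is
usable at $w+\tau_1$ by a), and so provable there by the induction hypothesis.
By b), $\tau_2$ is usable there, and so provable there as well. If
$\tau=\Pi^\Box X{:}U.\tau'$, then b) with $C=X$ shows that $\tau'$ is usable at
$w,X{:}U$, and so provable there. In both cases Lemma~\ref{lem:phase}c) gives
$w\uniR\tau$.

Finally, let $\tau=\cbox{\Psi\vdash P}$, so that $w+\tau$ declares some
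$u{:}(\Psi\vdash P)$. The sub rules derive $\Psi\seq\id_\Psi:\Psi$, using init
for each assumption and typing for each parameter.
Theorem~\ref{thm:complete}b) and $\text{transition}^\Delta$ then give
$\Psi\uni u[\id_\Psi]:P$ over the meta-context of $w+\tau$. By level and
Lemma~\ref{lem:phase}a), $w+\tau\uniR\tau$. Now apply c).
\end{proof}

\begin{lemma}[Focalization for computations]\label{lem:cmain}
Let $w$ be a world whose meta-context contains $\Delta$ and at which every type
in $\Gamma$ is usable. If $\Delta;\Gamma\seq\tau$ then $w\uniR\tau$.
\end{lemma}

\begin{proof}
We use induction on the derivation, for all $w$ at once, choosing bound
variables fresh for $w$.

\emph{init.} Apply Lemma~\ref{lem:cuse}d).

\emph{${\to}R$ and $\Pi^\Box R$.} Apply the induction hypothesis at $w+\tau_1$,
where $\tau_1$ is usable by Lemma~\ref{lem:cuse}a), or at $w,X{:}U$,
respectively. Conclude by Lemma~\ref{lem:phase}c).

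\emph{${\to}L$ and $\Pi^\Box L$.} The induction hypothesis gives
$w\uniR\tau_1$ in the first case. In the second, weakening types $C$ in the
meta-context of $w$. By Lemma~\ref{lem:cuse}b), the assumption added in the
last premise is usable at $w$. Apply the induction hypothesis to that premise,
at the same $w$.

\emph{$\Box R$.} Apply Theorem~\ref{thm:complete}a) to the premise, weaken to
the meta-context of $w$, and use level and Lemma~\ref{lem:phase}a).

\emph{$\Box L$.} Let $\beta'\in\Gamma$ be the principal formula. Name the new
variable of $w+\beta'$ as in the premise. The induction hypothesis gives
$w+\beta'\uniR\tau$. Since $\beta'$ is usable at $w$, Lemma~\ref{lem:cuse}c)
gives $w\uniR\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}d)--f)]
By Lemma~\ref{lem:cuse}a), every type in $\Gamma$ is usable at the world
$\Delta^+;\Gamma^-$. Hence Lemma~\ref{lem:cmain} gives d), and
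Lemma~\ref{lem:phase}a) gives e). A derivation of the sequent in e) ends in
level or in focus to uniform, which gives f).
\end{proof}

\section{Related work}
\label{sec:related}

\subsection{Focusing in \bel}

The calculi and both theorems are due to Schwartzentruber and Pientka
\cite{sp,thesis}, and our soundness proof is the same direct induction as
theirs. We compare completeness proofs on the basis of the outline in
\cite{sp}. In place of the postponement lemmas we have
Lemmas~\ref{lem:lfuse}b) and~\ref{lem:cuse}b),~c), none of which needs an
induction on derivations beyond weakening. The case distinctions on boxed
assumptions disappear from the main induction, because both kinds of assumption
are usable once added to a world. The six parts of the theorem also come apart.
Parts c), e) and f) are read off from a) and d), and the LF level is finished
before the computation level begins.

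\subsection{General proofs of focalization}

Completeness of uniform proofs \cite{uniform} and of focusing \cite{andreoli}
was first shown by rearranging derivations. Such arguments remain in use; for
example, Tokuo \cite{tokuo} combines height-preserving invertibility with a
lexicographic induction for a multimodal nested calculus. Semantic proofs build
a model out of focused derivations, as Bastenhof \cite{bastenhof} does with
phase spaces.

The closest general method is the structural focalization of Simmons
\cite{simmons}, which follows Chaudhuri \cite{chaudhuri} in deriving
completeness from cut and identity for the focused calculus. Usability takes as
a definition the property that his negative focal substitution principle proves
of suspended propositions. Lemmas~\ref{lem:lfuse}d) and~\ref{lem:cuse}d) are
versions of his identity expansion. Simmons treats positive connectives and
arbitrary polarizations, which we do not. For the present logic, carrying
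usability through the induction lets us omit his cut admissibility theorem and
the separate lemmas showing each unfocused rule admissible.

Two further ingredients are classical. Interpreting a left rule by substituting
a neutral term is the usual translation from cut-free sequent derivations to
normal natural deductions \cite{prawitz,pfenning}. Quantifying over all
extensions of a context comes from Kripke-style normalization proofs
\cite{coquand}. Unlike the forcing relation of those proofs, usability is not
defined by recursion on types. Our contribution is to combine these ideas into
one invariant that handles dependent types and the box modality.

\section{Conclusion}

We have proved the focusing calculus for the core of \bel\ sound and complete
by tracking which hypotheses are usable. At each level, one lemma lists the
closure properties of usability and one induction translates sequent
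derivations. The translation is constructive, and on LF derivations it
preserves the proof term up to $\eta$. Like the original theorems, it does not
cover recursive types or induction. A natural next step is to mechanize the
argument and see whether it extends to these features.

\end{document}
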